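# An elementary proof of the oracle inequality for hazard rate estimation with multiplicative censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chagny, Comte and Roche (2016) proved an oracle inequality for a penalised estimator of the hazard rate of $X$ when only $Y=XU$ is observed, with $U$ uniform on $[0,1]$. We give a short, self-contained proof. A deterministic lower bound replaces the concentration of the empirical Gram matrix, and a real-valued martingale replaces three applications of Talagrand's inequality. The estimator and its penalty are unchanged, the threshold for the penalty constant is numerical, and several of the original assumptions are not needed.

**Keywords.** Hazard rate. Model selection. Multiplicative censoring. Oracle inequality.

**AMS Subject Classification.** 62G05; 62N01.

## 1. Introduction

Let $X$ be a nonnegative random variable with density $f_X$ and survival function $\bar F_X(x)=\mathbb P(X\ge x)$. The problem is to recover the hazard rate $h=f_X/\bar F_X$ from independent copies $Y_1,\dots,Y_n$ of
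$$Y=XU,\qquad U\sim\mathcal U([0,1])\ \text{ independent of } X .$$

This observation scheme is due to Vardi (1989). Estimators of $f_X$ were studied by Andersen and Hansen (2001), by Brunel et al. (2016) and, for more general laws of $U$, by Brenner Miguel et al. (2021). For the hazard rate, Chagny, Comte and Roche (2016), hereafter CCR, adapted the regression contrasts of Comte et al. (2011) and Plancade (2011). Their main result, Theorem 4.1, is an oracle inequality for the estimator selected by a penalised criterion.

Their proof, the only one we know of, has two long parts. The first shows that an empirical norm is uniformly close to its population version. It applies the inequalities of Hoeffding and Bernstein to the entries of the Gram matrix, with separate arguments for bounded and for localised bases (their Lemma 6.5). The second splits the noise into four empirical processes and applies Talagrand's inequality to three of them (their Lemmas 6.4 and 6.6).

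We remove the first part and shorten the second. Only a lower bound on the empirical norm is needed, and the observations falling to the right of the estimation interval provide it for all functions at once. The noise is kept in one piece, as a sum of independent vectors. Its norm is dominated by a constant plus a real martingale, for which the inequality $e^x\le1+x+x^2$, $|x|\le 1$, is enough. No result of CCR and no concentration theorem is invoked.

The ingredients have precedents. The comparison of penalised contrasts is the standard one of Birgé and Massart (1998), and the identities (6) and (7) below are those of CCR. Norms weighted by the proportion of subjects at risk are familiar in survival analysis; see Reynaud-Bouret (2006) for model selection in such a norm. The pathwise domination of a vector sum by a real martingale is taken from Rakhlin and Sridharan (2015), who obtain it by gradient descent; see also Zhang and Cutkosky (2022, Appendix E.3). Following a smooth function of the norm along the partial sums is as in Pinelis (1994). The resulting Lemma 4.2 is not a new inequality: up to constants, it also follows from Talagrand's. Our contribution is to show that these elementary tools give the whole theorem.

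Section 2 recalls the estimators, Section 3 states the result, and Section 4 contains the proofs.

## 2. Estimation procedure

### 2.1. Notations

Estimation takes place on $A=[0,\mathbf a]$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $\mathbb L^2(A)$, $\|\cdot\|_\infty$ for the supremum norm on $A$, and $|\cdot|$ for the Euclidean norm. The density and survival function of $Y$ are $f_Y$ and $\bar F_Y$. We assume:

**(H)** $f_X$ is bounded on $A$, and $\bar F_0:=\inf_A\bar F_Y=\mathbb P(Y\ge\mathbf a)>0$.

Since $X\ge Y$, this gives $\|h\|_\infty\le\|f_X\|_\infty/\bar F_0<\infty$.

For $1\le m\le N_n$, let $S_m\subset\mathbb L^2(A)$ have dimension $D_m\geq1$ and basis $(\varphi_j)_{j\in\mathbb J_m}$, and let $h_m$ be the orthogonal projection of $h$ on $S_m$. We use the first three of the five conditions of CCR, in which $\mathfrak d_1,\mathfrak d_2,\Phi_0,\Phi_1,\Phi_2$ are positive constants.

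- $(\mathcal M_1)$ $S_m\subset S_{m'}$ whenever $m\le m'$.
- $(\mathcal M_2)$ $\mathfrak d_1|\alpha|^2\le\|\sum_j\alpha_j\varphi_j\|^2\le\mathfrak d_2|\alpha|^2$ for all $\alpha\in\mathbb R^{\mathbb J_m}$.
- $(\mathcal M_3)$ Each $\varphi_j$ is differentiable on $A$ and, for all $\alpha\in\mathbb R^{\mathbb J_m}$,
$$\Big\|\sum_{j\in\mathbb J_m}\varphi_j^2\Big\|_\infty\le\Phi_0^2D_m,\quad \Big\|\sum_{j\in\mathbb J_m}(\varphi_j')^2\Big\|_\infty\le\Phi_1^2D_m^3,\quad \Big\|\sum_{j\in\mathbb J_m}\alpha_j\varphi_j'\Big\|^2\le\Phi_2^2D_m^2|\alpha|^2 .$$

### 2.2. Definition of the regression contrast

For bounded functions $s,t$ on $A$, put
$$\langle s,t\rangle_n=\frac1n\sum_{i=1}^n\Big\{\int_0^{Y_i\wedge\mathbf a}s(x)t(x)\,dx+Y_i\,s(Y_i)t(Y_i)\mathbf 1_A(Y_i)\Big\},\qquad\|t\|_n^2=\langle t,t\rangle_n .$$
Given an estimator $\widehat f_Y(\mathbf a)$ of $f_Y(\mathbf a)$, the contrast is $\gamma_n(t)=\|t\|_n^2-2\tilde\nu_n(t)$, where
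$$\tilde\nu_n(t)=\frac1n\sum_{i=1}^n\big(t(Y_i)+Y_it'(Y_i)\big)\mathbf 1_A(Y_i)-\mathbf a\,t(\mathbf a)\widehat f_Y(\mathbf a).$$
We require that, for some constant $L$,
$$D_{N_n}\le Ln\qquad\text{and}\qquad|\widehat f_Y(\mathbf a)|\le L\sqrt n. \tag{1}$$
Both bounds hold in the setting of CCR. There $D_{N_n}$ is at most of order $\sqrt{n/\ln^3n}$, and $\widehat f_Y(\mathbf a)$ is a kernel estimator whose data-driven bandwidth exceeds $n^{-1/2}$. The kernel is bounded, as required in their Section 6.3.

### 2.3. Definition of hazard rate estimators

Fix $\rho_1\in(0,1)$ and set
$$q=\frac1n\sum_{i=1}^n\mathbf 1_{\{Y_i\ge\mathbf a\}},\qquad\widehat{\bar F}_0=q+\frac1{\sqrt n},$$
$$\widehat\Psi_m=\big(\langle\varphi_j,\varphi_l\rangle_n\big)_{j,l\in\mathbb J_m},\qquad\widehat v_m=\big(\tilde\nu_n(\varphi_j)\big)_{j\in\mathbb J_m}.$$
If the smallest eigenvalue of $\widehat\Psi_m$ satisfies
$$\lambda_{\min}(\widehat\Psi_m)\ge(1-\rho_1)\,\mathfrak d_1\widehat{\bar F}_0, \tag{2}$$
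then $\widehat h_m$ is the minimiser of $\gamma_n$ on $S_m$, whose coefficient vector is $\widehat\Psi_m^{-1}\widehat v_m$. Otherwise $\widehat h_m=0$.

## 3. Model selection

The penalty of CCR and its deterministic counterpart are
$$\widehat{\rm pen}(m)=\frac{\kappa w_m}{n\widehat{\bar F}_0},\qquad{\rm pen}(m)=\frac{\kappa w_m}{n\bar F_0},\qquad w_m=\frac{\Phi_0^2D_m+(\mathbf a\Phi_0^2+\mathbf a^2\Phi_1^2)D_m^3}{\mathfrak d_1}.$$
For a nonempty deterministic set $\mathcal I_n\subset\{1,\dots,N_n\}$, let
$$\widehat m\in\arg\min_{m\in\mathcal I_n}\big\{\gamma_n(\widehat h_m)+\widehat{\rm pen}(m)\big\}.$$
We abbreviate
$$\delta=\widehat f_Y(\mathbf a)-f_Y(\mathbf a),\qquad c=\mathbf a^2\Phi_0^2/\mathfrak d_1 .$$
Throughout, $C,C_0,C_1$ are positive constants depending only on $\mathbf a$, $\bar F_0$, $\|h\|_\infty$, $\rho_1$, $L$ and the constants in $(\mathcal M_2)$ and $(\mathcal M_3)$. The value of $C$ may change at each occurrence.

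**Theorem 3.1.** *Suppose that* (H), $(\mathcal M_1)$–$(\mathcal M_3)$ *and* (1) *hold, and let $\kappa\ge400$. For every $n\geq 1$ and every $m\in\mathcal I_n$,*
$$\mathbb E\|\widehat h_{\widehat m}-h\|^2\le\frac{64}{\bar F_0}\Big\{\inf_{t\in S_m}\|h-t\|^2+{\rm pen}(m)\Big\}+\frac{256\,c}{\bar F_0^2}\,\mathbb E\big[(D_{\widehat m}\vee D_m)\,\delta^2\big]+\frac Cn. \tag{3}$$

Theorem 4.1 of CCR is obtained by taking $\mathcal I_n=\{m\le N_n:D_m\ge\ln n\}$ and choosing $m$ to minimise the expression in braces. In their statement the index $m$ of $D_{\widehat m}\vee D_m$ is printed outside the minimum; as their proof shows, it is the index of the comparison model, as in (3).

We do not use their conditions $(\mathcal M_4)$ and $(\mathcal M_5)$ on the bases, the assumptions $f_Y\in\mathbb L^2(A)$ and $\mathbb E[Y^2]<\infty$, or the lower bounds on $D_m$ and $n$. The proof also allows the random dimension to be removed from the bound.

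**Corollary 3.1.** *Under the same assumptions,*
$$\mathbb E\|\widehat h_{\widehat m}-h\|^2\le\frac{64}{\bar F_0}\min_{m\in\mathcal I_n}\big\{\|h-h_m\|^2+{\rm pen}(m)\big\}+\frac{256\,c}{\bar F_0^2}\sqrt{\mathbf a n}\;\mathbb E|\delta|^3+\frac Cn .$$

## 4. Proofs

### 4.1. Preliminary remarks

**About the empirical norm.** All terms of the sum defining $\|t\|_n^2$ are nonnegative, and each $i$ with $Y_i\ge\mathbf a$ contributes at least $\|t\|^2$. Hence, for every sample and every $t$,
$$\|t\|_n^2\ge q\,\|t\|^2. \tag{4}$$

**About the models.** By $(\mathcal M_2)$, $(\mathcal M_3)$ and the Cauchy–Schwarz inequality, every $t\in S_m$ with $\|t\|\le1$ satisfies
$$\|t\|_\infty^2\le\frac{\Phi_0^2D_m}{\mathfrak d_1},\qquad\|t'\|_\infty^2\le\frac{\Phi_1^2D_m^3}{\mathfrak d_1},\qquad\|t'\|^2\le\frac{\Phi_2^2D_m^2}{\mathfrak d_1}. \tag{5}$$

**About the statistical framework.** Given $X$, the variable $Y$ is uniform on $[0,X]$. For $y>0$ we therefore have $f_Y(y)=\mathbb E[X^{-1}\mathbf 1_{\{X\ge y\}}]$ and $\bar F_Y(y)=\mathbb E[(1-y/X)\mathbf 1_{\{X\ge y\}}]$. Thus $\bar F_Y(y)+yf_Y(y)=\bar F_X(y)$, which gives
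$$yf_Y(y)\le1,\qquad\mathbb E\langle s,t\rangle_n=\int_As\,t\,\bar F_X. \tag{6}$$
In particular $\mathbb E\|t\|_n^2\le\|t\|^2$. For $t\in S_m$, the function $y\mapsto yt(y)$ is Lipschitz on $A$, with derivative $t(y)+yt'(y)$. Conditioning on $X$ again,
$$\begin{aligned}\mathbb E\big[(t(Y)+Yt'(Y))\mathbf 1_A(Y)\big]&=\mathbb E\Big[\frac{(X\wedge\mathbf a)\,t(X\wedge\mathbf a)}X\Big]\\&=\int_Atf_X+\mathbf a\,t(\mathbf a)f_Y(\mathbf a)=\mathbb E\langle t,h\rangle_n+\mathbf a\,t(\mathbf a)f_Y(\mathbf a).\end{aligned} \tag{7}$$

**About the contrast.** Define $\nu_n(t)=n^{-1}\sum_{i=1}^n\psi_t(Y_i)$, where
$$\psi_t(y)=\big(yt'(y)+t(y)-yt(y)h(y)\big)\mathbf 1_A(y)-\int_0^{y\wedge\mathbf a}t(x)h(x)\,dx-\mathbf a\,t(\mathbf a)f_Y(\mathbf a).$$
This is linear in $t$, and $\mathbb E\psi_t(Y)=0$ by (7). Since $\tilde\nu_n(t)=\langle t,h\rangle_n+\nu_n(t)-\mathbf a\,t(\mathbf a)\delta$, we have
$$\gamma_n(t)=\|t-h\|_n^2-\|h\|_n^2-2\nu_n(t)+2\mathbf a\,t(\mathbf a)\,\delta. \tag{8}$$

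### 4.2. Proof of Theorem 3.1

The noise enters through
$$Z_m=\sup_{t\in S_m,\ \|t\|\le1}|\nu_n(t)|,\qquad R=\max_{m\le N_n}\big(nZ_m^2-24w_m\big)_+ .$$
The following bound is proved in Section 4.4.

**Lemma 4.1.** $\mathbb E[R]\le C$.

Let $\Omega=\{q\ge\bar F_0/2\}$ and $n_0=4/(\rho_1\bar F_0)^2$.

**Upper bound on $\Omega$, for $n\ge n_0$.** Here $n^{-1/2}\le\rho_1q$, so that
$$q\le\widehat{\bar F}_0\le(1+\rho_1)q\le2q. \tag{9}$$
By (4), $(\mathcal M_2)$ and (9), $\lambda_{\min}(\widehat\Psi_m)\ge\mathfrak d_1q\ge(1-\rho_1)\mathfrak d_1\widehat{\bar F}_0$ for every $m$. Thus (2) holds, and each $\widehat h_m$ minimises $\gamma_n$ on $S_m$.

Fix $m\in\mathcal I_n$, and put $k=m\vee\widehat m$ and $u=\widehat h_{\widehat m}-h_m$. By $(\mathcal M_1)$, $u\in S_k$ and $D_k=D_m\vee D_{\widehat m}$. The definition of $\widehat m$ gives
$$\gamma_n(\widehat h_{\widehat m})-\gamma_n(h_m)\le\widehat{\rm pen}(m)-\widehat{\rm pen}(\widehat m)\le\frac{\kappa (w_m-w_{\widehat m}/2)}{nq}\le\frac{2\kappa w_m-200w_k}{nq},$$
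where we used (9), then $w_k\le w_m+w_{\widehat m}$ and $\kappa\ge400$. We have $|\nu_n(u)|\le Z_k\|u\|$ and, by (5), $\mathbf a|u(\mathbf a)|\le\sqrt{cD_k}\,\|u\|$. Hence (8) yields
$$\|\widehat h_{\widehat m}-h\|_n^2\le\|h_m-h\|_n^2+\frac{2\kappa w_m-200w_k}{nq}+2\|u\|\big(Z_k+\sqrt{cD_k}\,|\delta|\big).$$
The left-hand side is at least $\frac12\|u\|_n^2-\|h_m-h\|_n^2$, and $\|u\|_n^2\ge q\|u\|^2$ by (4). The last term on the right is at most $\frac q4\|u\|^2+\frac8q(Z_k^2+cD_k\delta^2)$. Since $nZ_k^2\le24w_k+R$ and $200=8\times25$, we obtain
$$\frac q4\|u\|^2\le2\|h_m-h\|_n^2+\frac{2\kappa w_m}{nq}+\frac8q\Big(\frac Rn+T\Big),\qquad T:=\Big(cD_k\delta^2-\frac{w_k}n\Big)_+ .$$
As $q\ge\bar F_0/2$, it follows that on $\Omega$
$$\begin{aligned}\|\widehat h_{\widehat m}-h\|^2&\le2\|h_m-h\|^2+2\|u\|^2\\&\le2\|h_m-h\|^2+\frac{32}{\bar F_0}\|h_m-h\|_n^2+\frac{64}{\bar F_0}{\rm pen}(m)+\frac{256}{\bar F_0^2}\Big(\frac Rn+T\Big).\end{aligned}$$
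Taking expectations and using (6) and Lemma 4.1,
$$\mathbb E\big[\|\widehat h_{\widehat m}-h\|^2\mathbf 1_\Omega\big]\le\frac{64}{\bar F_0}\big\{\|h_m-h\|^2+{\rm pen}(m)\big\}+\frac{256}{\bar F_0^2}\,\mathbb E[T]+\frac Cn. \tag{10}$$

**Upper bound in the remaining cases.** By $(\mathcal M_3)$ and (1), for every $m$,
$$|\widehat v_m|\le\Phi_0D_m^{1/2}\big(1+\mathbf a|\widehat f_Y(\mathbf a)|\big)+\mathbf a\Phi_1D_m^{3/2}\le Cn^{3/2}.$$
Either $\widehat h_m=0$, or (2) holds. In the second case, $\widehat{\bar F}_0\ge n^{-1/2}$ gives $\|\widehat h_m\|\le\sqrt{\mathfrak d_2}\,|\widehat\Psi_m^{-1}\widehat v_m|\le Cn^2$. So $\|\widehat h_{\widehat m}-h\|^2\le Cn^4$ for every sample.

If $n<n_0$, the risk is therefore at most $Cn_0^5/n$, and (3) holds. If $n\ge n_0$, we use that $nq$ is binomial with parameters $n$ and $\bar F_0$. By Markov's inequality,
$$\mathbb P(\Omega^c)\le e^{n\bar F_0/2}\,\mathbb E[e^{-nq}]=e^{n\bar F_0/2}\big(1-(1-e^{-1})\bar F_0\big)^n\le e^{-n\bar F_0/8}.$$
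The contribution of $\Omega^c$ to the risk is thus at most $Cn^4e^{-n\bar F_0/8}\le C/n$. Adding it to (10) and using $T\le cD_k\delta^2$ proves (3). $\square$

### 4.3. Proof of Corollary 3.1

Since $w_k\ge cD_k^3/\mathbf a$, the variable $T$ vanishes unless $D_k\le\sqrt{\mathbf an}\,|\delta|$. Hence $T\le c\sqrt{\mathbf an}\,|\delta|^3$. Use this bound in the last step of Section 4.2, and minimise over $m$. $\square$

### 4.4. Proof of technical lemmas

Lemma 4.1 is deduced from the following statement.

**Lemma 4.2.** *Let $\xi_1,\dots,\xi_n$ be independent centred random vectors in a Euclidean space, and let $0<b\le\sigma\sqrt n$. Suppose that $\|\xi_i\|\le b$ and that $\mathbb E\langle t,\xi_i\rangle^2\le\sigma^2$ whenever $\|t\|\le1$. Then*
$$\mathbb E\Big(\frac1n\Big\|\sum_{i=1}^n\xi_i\Big\|^2-8b^2\Big)_+\le2e\,\sigma^2e^{-b/(2\sigma)}.$$

#### 4.4.1. Proof of Lemma 4.2

Let $s_i=n^{-1/2}(\xi_1+\dots+\xi_i)$ and $r_i=(b^2+\|s_i\|^2)^{1/2}$, with $s_0=0$ and $r_0=b$. Since $(r_i-r_{i-1})^2\ge0$ and $r_{i-1}\ge b$,
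$$r_i-r_{i-1}\le\frac{r_i^2-r_{i-1}^2}{2r_{i-1}}=\eta_i+\frac{\|\xi_i\|^2}{2nr_{i-1}}\le\eta_i+\frac b{2n},\qquad\eta_i:=\frac1{\sqrt n}\Big\langle\frac{s_{i-1}}{r_{i-1}},\xi_i\Big\rangle .$$
Summing over $i$, with $M=\eta_1+\dots+\eta_n$,
$$\|s_n\|\le r_n\le\tfrac32b+M\le2b+(M-b/2)_+. \tag{11}$$

The vector $s_{i-1}/r_{i-1}$ has norm at most $1$ and depends only on $\xi_1,\dots,\xi_{i-1}$. Given these variables, $\eta_i/\sigma$ has mean zero, second moment at most $1/n$, and absolute value at most $b/(\sigma\sqrt n)\le1$. From $e^x\le1+x+x^2$ on $[-1,1]$ we get $\mathbb E[e^{\eta_i/\sigma}\mid\xi_1,\dots,\xi_{i-1}]\le1+1/n$, and hence $\mathbb E[e^{M/\sigma}]\le e$.

Finally, (11) and the inequality $x_+^2\le e^x$ give
$$\|s_n\|^2-8b^2\le2(M-b/2)_+^2\le2\sigma^2e^{M/\sigma}e^{-b/(2\sigma)} .$$
Taking the expectation of the positive part proves the lemma. $\square$

#### 4.4.2. Proof of Lemma 4.1

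Fix $m$ and an orthonormal basis $(e_j)$ of $S_m$, and let $\xi_i=\sum_j\psi_{e_j}(Y_i)e_j$. These vectors are independent and centred, and $\langle t,\xi_i\rangle=\psi_t(Y_i)$ for $t\in S_m$. Consequently $nZ_m^2=n^{-1}\|\sum_i\xi_i\|^2$.

Let $t\in S_m$ with $\|t\|\le1$. Since $\mathbf af_Y(\mathbf a)\le1$, the definition of $\psi_t$ shows that
$$|\psi_t(y)-yt'(y)\mathbf 1_A(y)|\le2(1+\mathbf a\|h\|_\infty)\|t\|_\infty .$$
By (5), $\psi_t(y)^2\le2y^2t'(y)^2\mathbf 1_A(y)+CD_m$. Using (5) again, and $y^2f_Y(y)\le\mathbf a$ on $A$ from (6), we find
$$\|\xi_i\|^2\le2w_m+CD_m\le3w_m+C_0,\qquad\mathbb E\langle t,\xi_i\rangle^2\le2\mathbf a\|t'\|^2+CD_m\le C_1^2D_m^2 .$$
The constant $C_0$ exists because $w_m\ge\mathbf a^2\Phi_1^2D_m^3/\mathfrak d_1$.

Set $b_m^2=3w_m+C_0$ and $\sigma_m=C_1D_m$. By (1), $b_m^2\le CD_m^3\le CLnD_m^2$, so $b_m\le\sigma_m\sqrt n$ after enlarging $C_1$. Lemma 4.2 therefore applies, and its exponent satisfies $b_m/(2\sigma_m)\ge\sqrt{D_m}/C$.

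By definition, $R\le8C_0+\max_m(nZ_m^2-8b_m^2)_+$. Nested spaces of equal dimension coincide, so this maximum involves at most one distinct term for each dimension. Bounding it by the sum of these terms gives
$$\mathbb E[R]\le8C_0+2eC_1^2\sum_{D\ge1}D^2e^{-\sqrt D/C}.$$
The series converges and does not depend on $n$. $\square$
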